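\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp dimension bounds and nowhere differentiability for multiobjective proximal gradient mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized and partially linearized merit function of a composite multiobjective problem is the optimal value of a subproblem, whose solution is the proximal gradient step.
If the smooth parts of the objectives have locally Lipschitz gradients, the solution mapping is known to be locally H\"older continuous with exponent $1/2$, so it can at most double the upper box dimension of a bounded set.
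We show that, with $m$ objectives and no restriction on the number of variables, the largest upper box dimension of the image of a $k$-dimensional cube is exactly $k+\sum_{j=1}^{m-1}2^{-\lceil j/k\rceil}$.
For a segment, this is $2-2^{1-m}$.
We also construct a problem with three objectives for which the exponent $1/2$ cannot be improved at any point of an open set, and we prove that this is impossible with two objectives.
The examples have compact convex feasible sets and strongly convex $C^2$ objectives with condition numbers arbitrarily close to one.
\end{abstract}

\section{Introduction}

A merit function measures the failure of optimality by a single number.
In multiobjective optimization, this number usually comes from a subproblem that looks for a simultaneous improvement of all objectives.
The solution of the subproblem matters as much as its value: it enters the derivative of the merit function, and it defines the steepest descent~\cite{FS}, projected gradient~\cite{GI}, and proximal gradient~\cite{TFY19} methods.
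With one objective whose smooth part has a Lipschitz gradient, the solution mapping is Lipschitz continuous. Consequently:
\begin{itemize}
\item it does not increase the dimension of a set;
\item it is differentiable almost everywhere.
\end{itemize}
This paper determines what remains of these two properties with several objectives.

Lipschitz continuity itself is known to fail.
Robinson~\cite{Rob} gave a parametric quadratic program with a non-Lipschitz solution, and Attouch, Garrigos, and Goudou~\cite{AGG} exhibited a non-Lipschitz steepest descent direction.
Svaiter~\cite{Sva} proved that this direction is locally H\"older continuous with exponent $1/2$.
He also showed that the exponent is optimal, using pairs of points that approach one singular point.
Tanabe, Fukuda, and Yamashita~\cite{TFY} extended the H\"older estimate to constrained composite problems.
These examples leave room for much better behavior in other senses.
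Indeed, Mestres, Allibhoy, and Cort\'es~\cite{MAC} show that the solution of a strongly convex parametric program with $C^2$ data and a Slater point satisfies a Lipschitz estimate at each individual point.
For general convex constraints, Shapiro~\cite{Sha} constructed a projection that is not directionally differentiable at one point, but a projection can have only a null set of such points.

We work with the problem
\begin{equation}\label{eq:P}
\min_{x\in S}\ (F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i.
\end{equation}
Throughout, $S\subseteq\R^n$ is nonempty, closed, and convex, each $f_i\colon\R^n\to\R$ has a locally Lipschitz gradient, and each $g_i\colon\R^n\to\R$ is convex.
For $\ell>0$, the merit function $w_\ell(x)$ of~\cite{TFY} is the optimal value of the subproblem
\begin{equation}\label{eq:W}
W_\ell(x):=\argmax_{y\in S}\min_{i=1,\dots,m}
\Big\{\nabla f_i(x)^\top(x-y)+g_i(x)-g_i(y)-\frac{\ell}{2}\norm{x-y}^2\Big\}.
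\end{equation}
Suppose that $x$ ranges over a $k$-dimensional cube in $S$.
How long must a list of points be if it is to contain a $\delta$-accurate solution of each of these subproblems?
The H\"older estimate gives $O(\delta^{-2k})$, and we know of no better earlier bound in this generality.
We prove that the worst case, up to logarithmic factors, is $\delta^{-D(k,m)}$, where
\begin{equation}\label{eq:D}
D(k,m):=k+\sum_{j=1}^{m-1}2^{-\lceil j/k\rceil}.
\end{equation}
The upper bound holds for every $n$, and the lower bound uses $n=2(m-1)+4k$.
Thus the bound $2k$ can always be improved, but for fixed $k$ the gain is exponentially small in $m$.

We then turn to individual points.
For every modulus that is $o(\sqrt h)$, we construct three objectives such that $W_\ell$ violates this modulus at every point of an open set.
With two objectives, in contrast, $W_\ell$ is differentiable on a subset of positive measure of every ball in $S$.
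Table~\ref{tab} collects the results.
All our examples have $g_i=0$, well-conditioned $C^2$ objectives, and a compact convex feasible set, whose boundary is not required to be smooth.

\begin{table}[ht]
\centering
\caption{Worst-case behavior of $W_\ell$}\label{tab}
\begin{tabular}{ccl}
\hline
Objectives & Largest upper box dimension & Points of differentiability\\
 & of the image of a segment & in a ball contained in $S$\\
\hline
$m=1$ & $1$ & full measure (classical)\\
$m=2$ & $3/2$ & positive measure, not always full\\
$m\ge3$ & $2-2^{1-m}$ & possibly none\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} contains the background results and a basic inequality for $W_\ell$.
Section~\ref{sec:real} constructs problems whose solution mappings follow prescribed curves.
The dimension bounds are proved in Section~\ref{sec:dim}, and the pointwise results in Section~\ref{sec:point}.

\section{Preliminaries}\label{sec:pre}

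\subsection{Notation and tools}

We write $\norm{\cdot}$ for the Euclidean norm, $\Delta^m$ for the standard simplex, and $N_S(y)$ for the normal cone of $S$ at $y$.
The letters $C$ and $c$ denote positive constants that may change from line to line.
For a bounded set $E$, let $\cN(E,\delta)$ be the least number of closed balls of radius $\delta$ that cover $E$.
The \emph{upper box dimension} of $E$ is
\[
\limsup_{\delta\searrow0}\frac{\log\cN(E,\delta)}{\log(1/\delta)},
\]
and it is called the \emph{box dimension} if the limit exists.
A mapping $G$ is \emph{calm} at $x$ if $\norm{G(x')-G(x)}=O(\norm{x'-x})$ as $x'\to x$.

We need two classical differentiability theorems. Neither assumes measurability.

\begin{theorem}\label{thm:classical}
\textup{(i) (Stepanov \cite[3.1.9]{Fed})} A mapping from an open subset of $\R^n$ to $\R^p$ is differentiable at almost every point at which it is calm.

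\textup{(ii) (Denjoy--Young--Saks \cite[Chapter IX, \S4]{Saks})} A real function $\varphi$ on an interval is differentiable at almost every $t$ for which $\limsup_{\tau\to0}(\varphi(t+\tau)-\varphi(t))/\tau<\infty$.
\end{theorem}

The next fact underlies the entropic barrier of Bubeck and Eldan~\cite{BE}.

\begin{lemma}\label{lem:sc}
Let $h\colon\R^d\to\R$ be convex, and put
\[
\Psi(a):=\log\int_{\norm{\lambda}\le2}\exp\big(a^\top\lambda-h(\lambda)\big)\,d\lambda,
\qquad H(a):=\nabla^2\Psi(a).
\]
Then $\norm{\nabla\Psi}\le2$ and $H$ is positive definite.
Moreover, with $\norm{u}_a:=(u^\top H(a)u)^{1/2}$,
\begin{equation}\label{eq:sc}
\tfrac14H(a)\preceq H(a')\preceq4H(a)\qquad\text{whenever }\norm{a'-a}_a\le\tfrac12.
\end{equation}
\end{lemma}
\begin{proof}
The first three derivatives of $\Psi$ are the mean, the covariance, and the third central moment of the log-concave density proportional to the integrand.
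This gives the first two claims.
One-dimensional marginals of this density are log-concave, and every centered real log-concave random variable $X$ satisfies $|\mathbf{E}X^3|\le2(\mathbf{E}X^2)^{3/2}$ \cite[Lemma~2]{BE}.
Hence $\Psi$ is standard self-concordant.
By \cite[Theorem~4.1.6]{Nes}, we have $(1-r)^2H(a)\preceq H(a')\preceq(1-r)^{-2}H(a)$ for $r=\norm{a'-a}_a<1$.
\end{proof}

\subsection{Optimality conditions for the subproblem}

Dividing all $f_i$ and $g_i$ by $\ell$ reduces~\eqref{eq:W} to the case $\ell=1$.
In all proofs we therefore take $\ell=1$ and write $w=w_1$ and $W=W_1$.
Our starting point is the following result.

\begin{theorem}[{\cite[Theorem~3.11]{TFY}}]\label{thm:TFY}
On bounded subsets of $S$, the function $w_\ell$ is Lipschitz continuous and $W_\ell$ is H\"older continuous with exponent $1/2$.
\end{theorem}

Let $B(x)$ be the $m\times n$ matrix with rows $(x-\nabla f_i(x))^\top$, and define
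\[
b_i(x):=\nabla f_i(x)^\top x+g_i(x)-\tfrac12\norm{x}^2,\qquad A(x,y):=b(x)+B(x)y\in\R^m.
\]
Both $b$ and $B$ are Lipschitz continuous on bounded sets.
The expression in braces in~\eqref{eq:W} equals
\[
\Phi_i(x,y):=A_i(x,y)-g_i(y)-\tfrac12\norm{y}^2.
\]
By the optimality condition for~\eqref{eq:W}, a point $y\in S$ equals $W(x)$ if and only if it maximizes $\gamma^\top\Phi(x,\cdot)$ over $S$ for some $\gamma\in\Delta^m$ supported on the indices that minimize $\Phi_i(x,y)$.
We fix one such multiplier $\gamma(x)$ for each $x\in S$.

\begin{lemma}\label{lem:basic}
Let $x,x'\in S$, $y=W(x)$, and $y'=W(x')$. Then
\begin{equation}\label{eq:basic}
\tfrac12\norm{y'-y}^2\le w(x)-w(x')+\gamma(x)^\top[A(x',y')-A(x,y')].
\end{equation}
For $x,x'$ in a fixed bounded set, we also have
\begin{equation}\label{eq:sym}
\tfrac12\norm{y'-y}^2\le(\gamma(x)-\gamma(x'))^\top[A(x',y)-A(x,y)]+C\norm{x'-x}^2.
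\end{equation}
\end{lemma}
\begin{proof}
Strong concavity gives $\gamma(x)^\top\Phi(x,y')\le w(x)-\frac12\norm{y'-y}^2$, while $\gamma(x)^\top\Phi(x',y')\ge w(x')$.
Subtraction yields~\eqref{eq:basic}.
Now add to~\eqref{eq:basic} the same inequality with $x$ and $x'$ interchanged.
Replacing $y'$ by $y$ in the bracket of~\eqref{eq:basic} costs at most $C\norm{x'-x}\norm{y'-y}$, so Young's inequality gives~\eqref{eq:sym}.
\end{proof}

Symmetrized estimates such as~\eqref{eq:sym} are the source of the H\"older bounds in~\cite{Sva,TFY}.
Our dimension bound uses the one-sided inequality~\eqref{eq:basic}.

\section{Problems with prescribed solution mappings}\label{sec:real}

We show that any curve satisfying an inequality modeled on~\eqref{eq:basic} occurs, after scaling, among the coordinates of a solution mapping.

\begin{definition}
Let $d\ge0$. A curve $y\colon[0,1]\to\R^p$ is \emph{$d$-admissible} if there are a $C^1$ curve $a\colon[0,1]\to\R^d$, a bounded map $\lambda\colon[0,1]\to\R^d$, a function $V\colon[0,1]\to\R$, and $\kappa\ge0$ such that
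\begin{equation}\label{eq:adm}
\tfrac12\norm{y(s)-y(t)}^2\le V(s)-V(t)-\lambda(t)^\top(a(s)-a(t))+\kappa(s-t)^2
\end{equation}
for all $s,t\in[0,1]$.
\end{definition}

\begin{definition}
Given $\ell>0$ and $\varepsilon\in(0,1)$, problem~\eqref{eq:P} is \emph{$\varepsilon$-conditioned} if $S$ is compact with nonempty interior, every $g_i$ is zero, and every $f_i$ is $C^2$ with
$(1-\varepsilon)\ell I\preceq\nabla^2f_i\preceq(1+\varepsilon)\ell I$ on $\R^n$.
\end{definition}

As in convex interpolation (see, e.g.,~\cite{THG}), we define the feasible set by prescribing points and supporting half-spaces.

\begin{theorem}\label{thm:real}
Let $\ell>0$ and $\varepsilon\in(0,1)$, and let $y^j\colon[0,1]\to\R^{p_j}$ be $d_j$-admissible for $j=1,\dots,k$.
Put $m=1+\sum_jd_j$ and $n=\sum_j(d_j+p_j+3)$.
Then there are $\theta>0$ and an $\varepsilon$-conditioned problem with $m$ objectives and feasible set $S=[-1,1]^k\times S'\subseteq\R^n$ such that a fixed group of coordinates of $W_\ell(t,x')$ equals
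\[
\theta\,\big(y^1(t_1),\dots,y^k(t_k)\big)\qquad\text{for all }t\in[0,1]^k\text{ and }x'\in S'.
\]
\end{theorem}
\begin{proof}
In the first two steps we treat one curve and omit the index $j$.

\emph{Step 1: the feasible set.}
The right-hand side of~\eqref{eq:adm} is nonnegative, so $V(s)-V(t)\ge-C|s-t|$ for all $s,t$.
Thus $V$ is Lipschitz continuous, and $y$ is bounded.
Adding a constant vector $\bar\lambda$ to $\lambda$ and $\bar\lambda^\top a$ to $V$, we may assume $\lambda\ge0$.
Let $L_a$ be a Lipschitz constant of $a$, and put
\[
\eta:=(4\kappa+L_a^2+1)^{1/2},\qquad
\rho(t):=\big(K+4V(t)+\eta^2t^2-\norm{a(t)}^2-\norm{y(t)}^2\big)^{1/2}.
\]
The function $\rho^2-K$ does not depend on $K$, is bounded, and has increments at most $C(|s-t|+\norm{y(s)-y(t)})$.
For a large constant $K$, we therefore have $\rho\ge1$ and
\[
(\rho(s)-\rho(t))^2\le(s-t)^2+\norm{y(s)-y(t)}^2.
\]
By~\eqref{eq:adm}, the curve $\pi:=(a,y,\rho)$ then satisfies
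\[
\tfrac12\norm{\pi(s)-\pi(t)}^2\le2V(s)-2V(t)-2\lambda(t)^\top(a(s)-a(t))+\tfrac12\eta^2(s-t)^2.
\]
Since $\norm{\pi(t)}^2=K+4V(t)+\eta^2t^2$, it follows that
\begin{align*}
\pi(t)^\top(\pi(s)-\pi(t))
&=\tfrac12\norm{\pi(s)}^2-\tfrac12\norm{\pi(t)}^2-\tfrac12\norm{\pi(s)-\pi(t)}^2\\
&\ge2\lambda(t)^\top(a(s)-a(t))+\eta^2t(s-t).
\end{align*}
In other words, $\xi(t)^\top(\zeta(s)-\zeta(t))\le0$ for all $s,t$, where
\[
\zeta(t):=(a(t),y(t),\rho(t),\eta t),\qquad \xi(t):=(2\lambda(t),0,0,2\eta t)-\zeta(t).
\]
Let $Z$ be the intersection of all the half-spaces $\{\zeta'\mid\xi(t)^\top(\zeta'-\zeta(t))\le0\}$ with a large closed ball.
Then $\zeta(t)\in Z$ and $\xi(t)\in N_Z(\zeta(t))$.
The curves $\xi$ and $\zeta$ are bounded, and the third block of $\xi$ is $-\rho\le-1$.
Hence all the half-spaces contain the unit ball around $(0,0,r,0)$ for one large $r$, and we may assume that $Z$ has nonempty interior.

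\emph{Step 2: the functions.}
Write $x=(t,z,v,r,u)\in\R\times\R^d\times\R^p\times\R\times\R$.
Take $\theta\in(0,1]$ so small that $\theta Z$ lies in the unit ball, and put $\Sigma:=[-1,1]\times\theta Z$.
Extend $a$ to a $C^1$ curve on $\R$.
Let $\chi(t,z)$ be a smooth function with compact support in $\{t>-1\}$ that equals one near $[0,1]\times\{\norm{z}\le1\}$.
Choose $K_1>0$ so that the numbers
\[
\gamma_i(t):=2(1+t)\lambda_i(t)/K_1\ge0,\qquad i=1,\dots,d,
\]
have sum at most $1/k$ for all $t\in[0,1]$. With a constant $K_2$ to be chosen, define
\begin{align*}
f(x)&:=\tfrac12\norm{x}^2+K_2t-2\theta\eta tu,\\
\phi_i(x)&:=-\theta K_1\chi(t,z)\Big[\frac{z_i}{1+t}+\theta\int_0^t\frac{a_i(\tau)}{(1+\tau)^2}\,d\tau\Big],
\end{align*}
where $\phi_i=0$ outside the support of $\chi$.
These functions are $C^2$, and $\nabla^2f-I$ and $\nabla^2\phi_i$ are $O(\theta)$ uniformly on the whole space.

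Let $x\in\Sigma$ with $t\ge0$, and put $Y(x):=(-1,\theta\zeta(t))\in\Sigma$. Then
\begin{equation}\label{eq:tie}
\nabla\phi_i(x)^\top(x-Y(x))
=-\theta K_1\Big[\frac{\theta a_i(t)-z_i}{(1+t)^2}(1+t)+\frac{z_i-\theta a_i(t)}{1+t}\Big]=0.
\end{equation}
Moreover,
\[
x-\nabla f(x)-\sum_{i=1}^d\gamma_i(t)\nabla\phi_i(x)-Y(x)=\big(\beta(x)-K_2,\ \theta\xi(t)\big),
\]
where the scalar $\beta(x)$ is bounded and does not depend on $K_2$.
For $K_2\ge\sup\beta$, this vector lies in $N_\Sigma(Y(x))$.

\emph{Step 3: the product.}
Carry out Steps~1 and~2 for every $j$, with a common small $\theta$.
On $S:=\Sigma^1\times\dots\times\Sigma^k$, take the objective $f_m(x):=\sum_jf^j(x^j)$ and the $m-1$ objectives $f_m(x)+\phi_i^j(x^j)$.
This problem is $\varepsilon$-conditioned if $\theta$ is small enough.

Let $x\in S$ have $t_j\ge0$ for all $j$, and put $Y:=(Y^1(x^1),\dots,Y^k(x^k))$.
By~\eqref{eq:tie}, the $m$ numbers $\Phi_i(x,Y)$ coincide.
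Give the weight $\gamma_i^j(t_j)$ to $f_m+\phi_i^j$ and the remaining weight to $f_m$.
This defines $\gamma\in\Delta^m$, and Step~2 shows that the gradient of the concave function $\gamma^\top\Phi(x,\cdot)$ at $Y$ lies in $N_S(Y)$.
Hence $W(x)=Y$. Reordering the coordinates completes the proof.
\end{proof}

The following lemma supplies admissible curves that behave almost like square roots.

\begin{lemma}\label{lem:P}
Let $P(\tau):=\sqrt\tau/(3-\log\tau)$ for $\tau\in(0,1]$, and $P(0):=0$.
Then $P$ is concave and $P'(\tau)\ge1/(2\sqrt\tau\,(3-\log\tau))$.
For every $C^1$ curve $a\colon[0,1]\to[0,1]^d$, the curve
\[
y(t):=\big(t,P(a_1(t)),\dots,P(a_d(t))\big)
\]
is $d$-admissible.
\end{lemma}
\begin{proof}
With $\Lambda=3-\log\tau\ge3$, we have
\[
P'(\tau)=\tau^{-1/2}\Big(\frac1{2\Lambda}+\frac1{\Lambda^2}\Big),\qquad
P''(\tau)=\tau^{-3/2}\,\frac{8-\Lambda^2}{4\Lambda^3}<0.
\]
Let $\Theta$ be a primitive of $1/\Lambda$ on $[0,1]$, with $\Theta'(0)=0$.
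Then $\Theta'$ is bounded and absolutely continuous, and $\Theta''(\tau)=(P(\tau)/\tau)^2$.
If $\tau$ lies strictly between $\alpha,\beta\in[0,1]$, concavity and $P(0)=0$ give
$P(\tau)/\tau\ge(P(\beta)-P(\alpha))/(\beta-\alpha)\ge0$. Therefore
\[
\Theta(\beta)-\Theta(\alpha)-\Theta'(\alpha)(\beta-\alpha)
=\int_\alpha^\beta(\beta-\tau)\Theta''(\tau)\,d\tau\ge\tfrac12(P(\beta)-P(\alpha))^2.
\]
Thus~\eqref{eq:adm} holds with $V=\sum_j\Theta(a_j)$, $\lambda_j=\Theta'(a_j)$, and $\kappa=1/2$.
\end{proof}

\section{Dimension of the image of a cube}\label{sec:dim}

\subsection{An upper bound}

We first count the points at which a Lipschitz convex function can have well-separated tangent planes.
In a ball of radius $L$ in $\R^d$, the order $L^{d/2}$ is familiar from the approximation of convex bodies by polytopes~\cite{Dud}.
We need the order when the points lie on a $k$-dimensional set.
The comparison of primal and dual volumes below follows an idea used in cap coverings~\cite{BL,AFM}, and the map $a\mapsto a/r+\nabla\Psi(a)$ is Minty's parametrization~\cite{Min}.
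The exponent~\eqref{eq:D} arises from combining these comparisons at several radii, each the square root of the previous one.

\begin{lemma}\label{lem:pack}
Let $d,k\ge1$ be integers, $M\ge1$, and $\sigma:=\sum_{j=1}^d2^{-\lceil j/k\rceil}$.
The following holds when $L$ is large enough in terms of $d$, $k$, and $M$.
Suppose that $(a_\nu,\lambda_\nu,V_\nu)\in\R^d\times\R^d\times\R$, $\nu=1,\dots,N$, satisfy $\norm{a_\nu}\le ML$, $\norm{\lambda_\nu}\le1$, and
\begin{align}
V_\mu-V_\nu-\lambda_\nu^\top(a_\mu-a_\nu)&\ge1&&\text{for }\mu\ne\nu,\label{eq:sep}\\
\cN(\{a_1,\dots,a_N\},r)&\le M(L/r)^k&&\text{for }1\le r\le L.\label{eq:cov}
\end{align}
Then $N\le160^dM(3dL\log L)^\sigma$.
\end{lemma}
\begin{proof}
Put $\beta:=3d\log L$ and $R:=\beta L$, and multiply all $a_\nu$ and $V_\nu$ by $\beta$.
Now $\norm{a_\nu}\le MR$, the right-hand side of~\eqref{eq:sep} is $\beta$, and the covering number in~\eqref{eq:cov} is at most $M(R/r)^k$ for $\beta\le r\le R$.

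\emph{Step 1: disjoint ellipsoids.}
Apply Lemma~\ref{lem:sc} to the $MR$-Lipschitz convex function $h(\lambda):=\max_\nu(a_\nu^\top\lambda-V_\nu)$.
Let $v_d$ be the volume of the unit ball.
Since $a_\nu^\top\lambda-h(\lambda)\le V_\nu$, we have
\[
\Psi(a_\nu)\le V_\nu+\log(2^dv_d).
\]
By~\eqref{eq:sep}, $h(\lambda_\nu)=a_\nu^\top\lambda_\nu-V_\nu$.
Integrating only over the ball of radius $1/R$ around $\lambda_\nu$, we obtain
\[
\Psi(a)\ge V_\nu+\lambda_\nu^\top(a-a_\nu)-4M+\log(R^{-d}v_d)\qquad\text{for }\norm{a}\le3MR.
\]
Let $\mu\ne\nu$ and $u:=a_\mu-a_\nu$.
Use the last inequality at $a_\nu+u$ with the index $\mu$, and at $a_\nu-u$ with the index $\nu$. For large $L$, this gives
\[
\Psi(a_\nu+u)+\Psi(a_\nu-u)-2\Psi(a_\nu)\ge\beta-8M-2d\log(2R)>1.
\]
If $\norm{u}_{a_\nu}\le1/2$, then~\eqref{eq:sc} would bound the left-hand side by $4\norm{u}_{a_\nu}^2\le1$.
Hence $\norm{a_\mu-a_\nu}_{a_\nu}>1/2$.
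It follows that the ellipsoids
\[
E_\nu:=\{a\mid\norm{a-a_\nu}_{a_\nu}\le1/10\}
\]
are pairwise disjoint.
Indeed, for $a\in E_\mu\cap E_\nu$, \eqref{eq:sc} would give
$\norm{a-a_\mu}_{a_\nu}\le2\norm{a-a_\mu}_a\le4\norm{a-a_\mu}_{a_\mu}\le2/5$, and so $\norm{a_\mu-a_\nu}_{a_\nu}\le1/2$.

\emph{Step 2: one radius.}
Write the eigenvalues of $H(a_\nu)$ as $e_{\nu1}^{-2},\dots,e_{\nu d}^{-2}$ with $e_{\nu j}>0$, and define
\[
\psi_r(e):=\min(e,r)\,(r^{-1}+e^{-2}).
\]
Let $\Omega$ be a ball of radius $r$, and let $\Omega'$ be the concentric ball of radius $2r$.
The map $a\mapsto a/r+\nabla\Psi(a)$ is strictly monotone, hence injective, and it sends $\Omega'$ into a ball of radius $4$. Thus
\[
\int_{\Omega'}\det(r^{-1}I+H(a))\,da\le4^dv_d.
\]
If $a_\nu\in\Omega$, then $E_\nu\cap\Omega'$ contains an ellipsoid with semi-axes $\min(e_{\nu j},r)/10$.
On $E_\nu$, the integrand is at least $4^{-d}\prod_j(r^{-1}+e_{\nu j}^{-2})$ by~\eqref{eq:sc}.
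Disjointness gives $\sum_{a_\nu\in\Omega}\prod_j\psi_r(e_{\nu j})\le160^d$.
Summing over a cover, we get
\begin{equation}\label{eq:one}
\sum_{\nu=1}^N\prod_{j=1}^d\psi_r(e_{\nu j})\le160^dM(R/r)^k\qquad\text{for }\beta\le r\le R.
\end{equation}

\emph{Step 3: several radii.}
Let $q:=\lfloor d/k\rfloor$ and $r_i:=R^{2^{-i}}$ for $i=0,\dots,q$.
These radii lie in $[\beta,R]$ when $L$ is large.
Define the weights $p_0:=2^{-q}$ and $p_i:=2^{i-q-1}$ for $1\le i\le q$. They satisfy
\begin{equation}\label{eq:weights}
\sum_{i<j}p_i=2^{j-q-1}\quad(1\le j\le q+1),\qquad
\sum_{i=0}^qp_i2^{-i}=(q+2)2^{-q-1}.
\end{equation}
In particular, their sum is one. We claim that
\begin{equation}\label{eq:tent}
\prod_{i=0}^q\psi_{r_i}(e)^{p_i}\ge R^{-2^{-q-1}}\qquad\text{for every }e>0.
\end{equation}
We have $\psi_r(e)\ge\max(1/e,e/r)$ if $e\le r$, and $\psi_r(e)\ge1$ if $e\ge r$.
Writing $e=R^\tau$, we deduce that
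\[
\psi_{r_i}(e)\ge R^{-T_i(\tau)},\qquad T_i(\tau):=\max\{0,\min(\tau,2^{-i}-\tau)\}.
\]
The continuous function $\sum_ip_iT_i$ vanishes outside $(0,1)$ and is affine between consecutive points of $0,2^{-q-1},\dots,2^{-1},1$.
At $\tau=2^{-j}$ with $1\le j\le q+1$, its value is $2^{-j}\sum_{i<j}p_i=2^{-q-1}$.
This proves~\eqref{eq:tent}.

Now~\eqref{eq:tent}, H\"older's inequality, \eqref{eq:one}, and~\eqref{eq:weights} give
\begin{align*}
NR^{-d2^{-q-1}}
&\le\sum_{\nu=1}^N\prod_{i=0}^q\Big(\prod_{j=1}^d\psi_{r_i}(e_{\nu j})\Big)^{p_i}
\le\prod_{i=0}^q\Big(\sum_{\nu=1}^N\prod_{j=1}^d\psi_{r_i}(e_{\nu j})\Big)^{p_i}\\
&\le160^dMR^{k-k(q+2)2^{-q-1}}.
\end{align*}
The result follows because
\[
k-k(q+2)2^{-q-1}+d2^{-q-1}=k(1-2^{-q})+(d-qk)2^{-q-1}=\sigma.\qedhere
\]
\end{proof}

On a small cube, \eqref{eq:basic} can be put into the form~\eqref{eq:sep} with $d=m-1$, whatever the number of variables.
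This leads to the upper bound.

\begin{theorem}\label{thm:upper}
Consider any problem~\eqref{eq:P} under the standing assumptions.
Let $\ell>0$, and let $X\colon[0,1]^k\to S$ be Lipschitz continuous.
Then there is $C>0$ such that, for all small $\delta>0$,
\[
\cN\big(W_\ell(X([0,1]^k)),\delta\big)\le C\delta^{-D(k,m)}\big(\log(1/\delta)\big)^{D(k,m)-k}.
\]
In particular, this image has upper box dimension at most $D(k,m)$.
\end{theorem}
\begin{proof}
If $m=1$, then~\eqref{eq:sym} shows that $W\circ X$ is Lipschitz continuous, and the claim follows.
Let $d:=m-1\ge1$ and $y(t):=W(X(t))$.
We abbreviate $b(X(t))$ to $b(t)$, and do the same for $B$, $\gamma$, and $w$.

Divide $[0,1]^k$ into at most $(2/\delta)^k$ cubes of side at most $\delta$.
Fix one cube $Q$ and a point $t_0\in Q$. No constant below depends on $Q$ or $\delta$.
For $t\in Q$, put
\[
\alpha(t):=b(t)+(B(t)-B(t_0))y(t)\in\R^m.
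\]
For $s,t\in Q$, direct expansion gives
\begin{multline}\label{eq:alpha}
\alpha(s)-\alpha(t)=A(X(s),y(s))-A(X(t),y(s))\\
+(B(t)-B(t_0))(y(s)-y(t)).
\end{multline}
The last term has norm at most $C\delta\norm{y(s)-y(t)}$. Hence Theorem~\ref{thm:TFY} implies
\begin{equation}\label{eq:coarse}
\norm{\alpha(s)-\alpha(t)}\le C\big(\norm{s-t}+\delta\norm{s-t}^{1/2}\big)\le C\big(\norm{s-t}+\delta^2\big).
\end{equation}
Define $V:=\alpha_m-w$, and let $a_i:=\alpha_m-\alpha_i$ and $\lambda_i:=\gamma_i$ for $i=1,\dots,d$.
Then $\norm{\lambda}\le1$.
Combining~\eqref{eq:basic}, \eqref{eq:alpha}, and Young's inequality, we find $C_1$ such that
\begin{equation}\label{eq:window}
\tfrac14\norm{y(s)-y(t)}^2\le V(s)-V(t)-\lambda(t)^\top(a(s)-a(t))+C_1\delta^2.
\end{equation}

Put $K:=2\sqrt{C_1+1}$, and let $t_1,\dots,t_N\in Q$ have images $y(t_\nu)$ at mutual distances at least $K\delta$.
Set
\[
L:=\delta^{-1},\quad a_\nu:=\delta^{-2}(a(t_\nu)-a(t_0)),\quad
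\lambda_\nu:=\lambda(t_\nu),\quad V_\nu:=\delta^{-2}V(t_\nu).
\]
Then~\eqref{eq:window} gives~\eqref{eq:sep}, and~\eqref{eq:coarse} gives $\norm{a_\nu}\le CL$.
For $1\le r\le L$, divide $Q$ into at most $(2L/r)^k$ cubes of side at most $r\delta^2$.
By~\eqref{eq:coarse}, the points $a_\nu$ coming from one such cube form a set of diameter at most $Cr$.
Thus~\eqref{eq:cov} holds with a constant $M$.

Lemma~\ref{lem:pack} yields $N\le C(\delta^{-1}\log(1/\delta))^{D(k,m)-k}$.
For a maximal family $t_1,\dots,t_N$, the balls of radius $K\delta$ around the points $y(t_\nu)$ cover $y(Q)$.
It remains to sum over $Q$ and replace $\delta$ by $\delta/K$.
\end{proof}

\subsection{A matching lower bound}

We let the curve $a$ of Lemma~\ref{lem:P} run repeatedly through a grid with very unequal sides.
The number of grid values in each coordinate is the square root of the number in the preceding one.

\begin{lemma}\label{lem:curve}
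For each $d\ge0$, there is a $d$-admissible curve in $\R^{d+1}$ whose image contains, for every small $\delta>0$, at least
$c\,\delta^{-(2-2^{-d})}(\log(1/\delta))^{-5}$ points at mutual distances at least $\delta$.
\end{lemma}
\begin{proof}
For $d=0$, take $y(t)=t$. Let $d\ge1$.
For each large integer $\nu$ and $j=1,\dots,d$, put
\[
\delta_\nu:=2^{-2^d\nu},\qquad n_j:=\delta_\nu^{-2^{-j}},\qquad
R_j:=\frac{\delta_\nu}{\nu\,n_1\cdots n_{j-1}}=\frac{\delta_\nu^2n_j^2}{\nu}.
\]
The $n_j$ are integers, and the grid
\[
G_\nu:=\prod_{j=1}^d\{iR_j/n_j\mid i=0,\dots,n_j-1\}\subseteq[0,1]^d
\]
has $\delta_\nu^{-(1-2^{-d})}$ points.
Join them by segments in lexicographic order, starting from the origin and finally returning to it.
The $j$th coordinate rises and returns to zero $n_1\cdots n_{j-1}$ times.
So this tour has length at most
\[
2\sum_{j=1}^dn_1\cdots n_{j-1}R_j=2d\delta_\nu/\nu.
\]
It has a $C^1$ parametrization on an interval of length $\delta_\nu$, with speed at most $4d/\nu$ and zero velocity at all vertices.

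On $[1/(\nu+1),1/\nu]$, let $a$ repeat this parametrized tour $\lfloor1/(\nu(\nu+1)\delta_\nu)\rfloor$ times in succession.
Do this for every large $\nu$, and put $a=0$ at all remaining times.
Since the speeds tend to zero, $a$ is $C^1$ on $[0,1]$.
Let $y$ be the $d$-admissible curve of Lemma~\ref{lem:P}.

In each tour of $G_\nu$, mark the scheduled visit to each grid point.
Two marked visits to the same point differ in time, and hence in the first coordinate of $y$, by at least $\delta_\nu$.
For visits to different points, some $a_j$ differs by at least $R_j/n_j$.
Since $P$ is concave and $3-\log R_j\le C\nu$, the values of $P(a_j)$ then differ by at least
\[
P'(R_j)\frac{R_j}{n_j}\ge\frac{c\sqrt{R_j}}{\nu n_j}=c\,\nu^{-3/2}\delta_\nu.
\]
We have found at least $c\,\nu^{-2}\delta_\nu^{-(2-2^{-d})}$ points at mutual distances at least $c_1\nu^{-3/2}\delta_\nu$, for some $c_1>0$.
Given a small $\delta$, take the largest $\nu$ with $c_1\nu^{-3/2}\delta_\nu\ge\delta$.
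Then $\delta_\nu\le C\nu^{3/2}\delta$ and $\nu\le C\log(1/\delta)$, which gives the stated count.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k,m\ge1$, $\ell>0$, and $\varepsilon\in(0,1)$.
There are an $\varepsilon$-conditioned problem with $m$ objectives and $2(m-1)+4k$ variables, a $k$-dimensional unit cube $Q\subseteq S$, and $c>0$ such that
\[
\cN(W_\ell(Q),\delta)\ge c\,\delta^{-D(k,m)}\big(\log(1/\delta)\big)^{-5k}
\]
for all small $\delta>0$. Consequently, $W_\ell(Q)$ has box dimension exactly $D(k,m)$.
\end{theorem}
\begin{proof}
Write $m-1=d_1+\dots+d_k$ with nonnegative integers $d_j$ that differ by at most one. Then
\[
\sum_{j=1}^k(2-2^{-d_j})=k+\sum_{j=1}^k\sum_{i=1}^{d_j}2^{-i}=D(k,m).
\]
Apply Theorem~\ref{thm:real} to the corresponding curves of Lemma~\ref{lem:curve}, and let $Q:=[0,1]^k\times\{x'\}$ for any $x'\in S'$.
A coordinate projection of $W_\ell(Q)$ is $\theta$ times the product of the images of these curves.
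Choose in each image a set as in Lemma~\ref{lem:curve}, with separation $3\delta/\theta$.
After scaling by $\theta$, no ball of radius $\delta$ contains two points of the product of these sets.
This proves the lower bound, and Theorem~\ref{thm:upper} gives the last assertion.
\end{proof}

\section{Pointwise H\"older continuity and differentiability}\label{sec:point}

At a typical point, Theorem~\ref{thm:TFY} admits a small improvement for any number of objectives.

\begin{proposition}\label{prop:little}
For almost every $x$ in the interior of $S$, we have
$\norm{W_\ell(x')-W_\ell(x)}=o(\norm{x'-x}^{1/2})$ as $x'\to x$.
\end{proposition}
\begin{proof}
By Rademacher's theorem, we may assume that $w$, $b$, and $B$ are differentiable at $x$.
With $y=W(x)$, the function
\[
G(x'):=w(x)-w(x')+\gamma(x)^\top[A(x',y)-A(x,y)]
\]
is then differentiable at $x$, and $G(x)=0$.
By~\eqref{eq:basic} and Theorem~\ref{thm:TFY},
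\[
0\le\tfrac12\norm{W(x')-y}^2\le G(x')+C\norm{x'-x}^{3/2}
\]
near $x$. This forces $\nabla G(x)=0$, so the right-hand side is $o(\norm{x'-x})$.
\end{proof}

\subsection{Three or more objectives}

With three objectives, no prescribed rate can replace the little-$o$ in Proposition~\ref{prop:little}, even if we ask for it at just one point of each open subset of $S$.

\begin{theorem}\label{thm:nowhere}
Let $m\ge3$, $\ell>0$, and $\varepsilon\in(0,1)$.
Let $\omega\colon(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(h)/\sqrt h\to0$ as $h\searrow0$.
Then there are an $\varepsilon$-conditioned problem with $m$ objectives in $\R^6$, a nonempty open set $O\subseteq S$, and a unit vector $e$ such that
\[
\limsup_{h\to0}\frac{\norm{W_\ell(x+he)-W_\ell(x)}}{\omega(|h|)}=\infty\qquad\text{for every }x\in O.
\]
\end{theorem}
\begin{proof}
Repeating an objective does not change $W$, so let $m=3$.
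By Theorem~\ref{thm:real} with $k=1$, it suffices to find $y\colon\R\to\R$ that is $2$-admissible on $[0,1]$ and satisfies
\begin{equation}\label{eq:rough}
\limsup_{h\to0}|y(t+h)-y(t)|/\omega(|h|)=\infty\qquad\text{for all }t.
\end{equation}
We can then take $O=(0,1)\times\operatorname{int}S'$ and let $e$ be the first coordinate vector.
Our $y$ will be a lacunary series.
The test-function argument that detects its irregularity is classical (see~\cite{Kah} for such series); the issue here is to make it admissible.

Replacing $\omega(h)$ by $\min(\omega(h),\sqrt h)$, we may assume $\omega(h)\le\sqrt h$.
Let $\varphi$ be a Schwartz function such that $\widehat\varphi(\tau):=\int\exp(\mathrm{i}\tau u)\varphi(u)\,du$ vanishes outside $(1/2,2)$ and $\widehat\varphi(1)=1$.
By dominated convergence,
\[
\Omega(h):=\int\omega(h|u|)\,|\varphi(u)|\,du=o(\sqrt h).
\]
We choose $h_1,h_2,\ldots>0$ recursively, writing $h_0:=1$ and $\epsilon_j:=2^{-j}h_j$.
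Given $h_1,\dots,h_{j-1}$, put
\[
\Gamma_j(t):=\sum_{1\le\nu<j}\epsilon_\nu\sin(t/h_\nu),\qquad M_j:=1+\sup|\Gamma_j''|,
\]
and take $h_j\le h_{j-1}/2$ so small that
\begin{equation}\label{eq:choice}
j\,\Omega(h_j)\le(8^{-j}h_j/M_j)^{1/2}.
\end{equation}
We have $|\Gamma_j'|\le1$, and $\Gamma:=\lim_j\Gamma_j$ is $C^1$. Define
\[
a(t):=(t,\Gamma(t)),\quad r_j:=\Gamma-\Gamma_j,\quad K_j:=\frac1{M_j\epsilon_j},\quad
y_j:=\sqrt{K_j}\,r_j,\quad y:=\sum_{j\ge1}2^{-j}y_j.
\]
Since $|r_j|\le\sum_{\nu\ge j}\epsilon_\nu\le2\epsilon_j$, we have $|y_j|\le2$ and $|K_jr_j|\le2/M_j$.

We first check admissibility. Let $V_j:=y_j^2/2$ and $\lambda_j(t):=K_jr_j(t)(-\Gamma_j'(t),1)$.
These are bounded uniformly in $j$ and $t$. Taylor's formula for $\Gamma_j$ gives
\begin{align*}
\tfrac12(y_j(s)-y_j(t))^2&=V_j(s)-V_j(t)-K_jr_j(t)(r_j(s)-r_j(t))\\
&\le V_j(s)-V_j(t)-\lambda_j(t)^\top(a(s)-a(t))+(s-t)^2.
\end{align*}
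Multiply by $2^{-j}$ and sum over $j$.
By Jensen's inequality, \eqref{eq:adm} holds with $V=\sum_j2^{-j}V_j$, $\lambda=\sum_j2^{-j}\lambda_j$, and $\kappa=1$.

Next, rearranging an absolutely convergent double series gives $y(t)=\sum_\nu\beta_\nu\sin(t/h_\nu)$, where $\sum_\nu\beta_\nu<\infty$ and, by~\eqref{eq:choice},
\begin{equation}\label{eq:beta}
\beta_\nu=\epsilon_\nu\sum_{j\le\nu}2^{-j}\sqrt{K_j}\ge(8^{-\nu}h_\nu/M_\nu)^{1/2}\ge\nu\,\Omega(h_\nu).
\end{equation}
Suppose that~\eqref{eq:rough} fails at some $t$.
Since $y$ is bounded and $\omega$ is positive and nondecreasing, $|y(t+h)-y(t)|\le C\omega(|h|)$ for all $h\ne0$.
The support of $\widehat\varphi$ isolates a single frequency, so
\[
\frac{\beta_\nu}{2}=\Big|\int\big(y(t+h_\nu u)-y(t)\big)\varphi(u)\,du\Big|\le C\,\Omega(h_\nu).
\]
This contradicts~\eqref{eq:beta} for large $\nu$.
\end{proof}

For instance, take $\omega(h)=\sqrt h/\log(3+1/h)$.
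Then $W_\ell$ satisfies no H\"older estimate with exponent above $1/2$ at any point of $O$.
In particular, it is neither calm nor directionally differentiable anywhere in $O$.

\subsection{Two objectives}

For $m=2$ the multiplier is determined by one real number, and~\eqref{eq:sym} makes this number nearly monotone in a suitable direction.
This shows that Theorem~\ref{thm:nowhere} needs three objectives.

\begin{theorem}\label{thm:two}
Consider any problem~\eqref{eq:P} with $m=2$ under the standing assumptions, and let $\ell>0$.
Every open ball $O\subseteq S$ contains a set of positive measure at whose points $W_\ell$ is differentiable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:classical}~(i), it suffices to prove calmness on a set of positive measure.
Put $\bar A:=A_1-A_2$. For $x,x'\in O$, \eqref{eq:sym} reads
\begin{multline}\label{eq:two}
\tfrac12\norm{W(x')-W(x)}^2\le(\gamma_1(x)-\gamma_1(x'))\big[\bar A(x',W(x))-\bar A(x,W(x))\big]\\
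+C\norm{x'-x}^2.
\end{multline}
At each $x$ where $b$ and $B$ are differentiable, let $\vartheta(x)$ be the gradient of $\bar A(\cdot,y)$ at $x$, evaluated for $y=W(x)$.
This defines a measurable vector field almost everywhere in $O$.

\emph{Case 1: $\vartheta=0$ almost everywhere.}
Fix $x\in O$ and $y=W(x)$.
Consider a closed ball in $O$ with center $x$ and radius $\rho$, and let $\mu$ be the maximum of $\norm{W(\cdot)-y}$ on it.
At almost every point $x'$ of this ball, the gradient of $\bar A(\cdot,y)$ differs from $\vartheta(x')=0$ by at most $C\norm{y-W(x')}\le C\mu$.
Hence the Lipschitz function $\bar A(\cdot,y)$ varies by at most $C\mu\rho$ on the ball.
Now~\eqref{eq:two} gives $\mu^2\le C\mu\rho+C\rho^2$.
Thus $\mu\le C\rho$, and $W$ is calm at $x$.

\emph{Case 2: $\vartheta\ne0$ on a set of positive measure.}
There is a unit vector $e$ such that $E:=\{x\in O\mid\vartheta(x)^\top e>0\}$ has positive measure.
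For $x\in E$ and $y=W(x)$, we have
\begin{equation}\label{eq:trans}
\bar A(x+\tau e,y)-\bar A(x,y)=\tau\big(\vartheta(x)^\top e+o(1)\big)\qquad\text{as }\tau\to0.
\end{equation}
Since the left-hand side of~\eqref{eq:two} is nonnegative, it follows that
\[
\limsup_{\tau\to0}\frac{\gamma_1(x+\tau e)-\gamma_1(x)}{\tau}\le\frac{C}{\vartheta(x)^\top e}<\infty.
\]
By Theorem~\ref{thm:classical}~(ii), the restriction of $\gamma_1$ to any line parallel to $e$ is differentiable at almost every point of $E$ on that line.
At such a point, \eqref{eq:two} implies
\begin{equation}\label{eq:line}
\norm{W(x+\tau e)-W(x)}=O(|\tau|).
\end{equation}
The set of points satisfying~\eqref{eq:line} is Borel, because $W$ is continuous.
By Fubini's theorem, it contains almost all of $E$.

Fix $x\in E$ satisfying~\eqref{eq:line}, and let $y=W(x)$.
Let $x'$ be close to $x$, and put $\rho:=\norm{x'-x}$.
We have $\bar A(x',y)-\bar A(x,y)=O(\rho)$.
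By~\eqref{eq:trans} and the intermediate value theorem, there is $x''=x+\tau e$ with $\tau=O(\rho)$ and $\bar A(x'',y)=\bar A(x',y)$.
By~\eqref{eq:line}, the point $y'':=W(x'')$ satisfies $\norm{y''-y}=O(\rho)$.
Since $\bar A$ is affine in its second argument,
\[
|\bar A(x',y'')-\bar A(x'',y'')|\le C\norm{x'-x''}\norm{y''-y}=O(\rho^2).
\]
Applying~\eqref{eq:two} to the pair $(x'',x')$ gives $\norm{W(x')-y''}=O(\rho)$.
Hence $\norm{W(x')-y}=O(\rho)$, and $W$ is calm at $x$.
\end{proof}

The set in Theorem~\ref{thm:two} need not have full measure.

\begin{example}
Construct a Cantor set $K\subseteq[0,1]$ by removing, at stage $j\ge1$, an open middle interval of length $l_j:=2^{-j}(j+1)^{-2}$ from each of the $2^{j-1}$ remaining intervals.
The total length removed is less than $1/2$.
Put $a=0$ on $K$, and
\[
a(t):=\frac{l_j}{j+1}\sin^2\frac{\pi(t-\alpha)}{l_j}
\]
on each interval $(\alpha,\alpha+l_j)$ removed at stage $j$.
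The derivatives at stage $j$ are bounded by $\pi/(j+1)$ and the intervals are disjoint, so $a$ is $C^1$.
Lemma~\ref{lem:P} and Theorem~\ref{thm:real} give an $\varepsilon$-conditioned problem with two objectives for which one coordinate of $W_\ell(t,x')$ is $\theta P(a(t))$ when $t\in[0,1]$.

Every $t\in K$ is within $2^{-j}$ of the midpoint of an interval removed at stage $j$.
At this midpoint $P(a)\ge c\,2^{-j/2}j^{-5/2}$, whereas $P(a(t))=0$.
Therefore $W_\ell$ satisfies no H\"older estimate with exponent above $1/2$ at any point of $K\times S'$, a set of positive measure.
\end{example}

\section{Conclusion}

For composite problems whose smooth parts have locally Lipschitz gradients, we determined how far the H\"older estimate for $W_\ell$ can be improved in two respects.
The image of a $k$-dimensional cube has upper box dimension at most $D(k,m)<2k$, and this value is attained when there are enough variables.
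At individual points, the exponent $1/2$ can be optimal throughout an open set if and only if there are at least three objectives.
Assuming strong convexity, $C^2$ objectives, and good conditioning changes neither conclusion.

Our examples rely on specially constructed feasible sets, and we have not determined the worst case for $S=\R^n$ and $g_i=0$.
Also, Theorem~\ref{thm:upper} bounds the Hausdorff dimension of the image, but Theorem~\ref{thm:lower} concerns only box dimension.
Finding the largest possible Hausdorff dimension is left for future work.

\end{document}
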